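# When Does Search Overcome the Parity Barrier in NIM? Lookahead, History and Rollout Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network that cannot evaluate NIM still play it perfectly by looking ahead? We prove a rigidity theorem for minimax search with an arbitrary real-valued evaluator of single positions. If a $k$-ply search is perfect, then the evaluator already determines the nim-sum on boards with two fewer heaps and $\log k+O(1)$ fewer bits per heap. On $N$ heaps of $B$ bits, a polynomial-size, constant-depth ($\mathrm{AC}^0$) value network therefore needs more than $2^{B-3}$ plies. This remains true if every leaf also receives a complete rollout under any one deterministic, single-frame $\mathrm{AC}^0$ policy.

We then determine which additions remove the obstruction. One rollout head with two frames, or two heads with one frame each, evaluates every position exactly. For value networks without rollouts there is a sharp threshold at $\log N/\log\log N$ frames. Below it the exponential bound holds, and above it about $\log N/\log\log N$ plies are necessary and sufficient.

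## 1 Introduction

Game-playing programs divide their work between evaluation and search, and search is expected to correct the evaluator's mistakes. NIM is a good place to test this expectation. AlphaZero-style agents deteriorate as its boards grow (Zhou and Riis, 2026). Riis (2024) gave a representational obstruction: shallow networks with fixed-scale quantisation lie in $\mathrm{AC}^0$, whereas choosing a winning move requires parity.

Riis also studied planning. He showed that $B$ structured rollout heads recover the nim-sum and that one of those heads does not. That lower bound concerns those particular heads, queried at or next to the root. It leaves aside arbitrary heads and deeper search. His paper also leaves open whether a two-frame policy can verify every starting position.

We ask what must be placed at the leaves of an ordinary minimax search to make it perfect, and how deep the search must go.

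Two tempting arguments do not settle this. The first says that the leaves are as hard to evaluate as the root, so search cannot help. This assumes that the evaluator estimates the value of the leaf. It may instead assign artificial scores that make the search tree compute parity, as in Theorem 5.8. The second argument unfolds the tree into a formula. This gives nothing beyond depth about

$$\Lambda=\frac{\log N}{\log\log N},$$

where such formulas become able to compute parity.

Our lower bound uses the game itself. We show that a mistake made by a shallow search forces a mistake by a deeper search on a slightly larger board. Table 1 summarises the consequences and the complementary constructions.

| $\mathrm{AC}^0$ resources at a leaf | Depth needed for perfect play |
|---|---|
| Value network with at most $(1-\varepsilon)\Lambda$ frames | more than $2^{B-3}$ |
| One single-frame rollout head and a readout | more than $2^{B-3}$ |
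| One two-frame rollout head | $1$ |
| Two single-frame rollout heads and a readout | $1$ |
| Value network with $\lceil(1+\varepsilon)\Lambda\rceil$ frames | between $(1-\varepsilon)\Lambda$ and $\lceil(1+\varepsilon)\Lambda\rceil$ |

*Table 1: The search barrier and its bypasses, for fixed $\varepsilon>0$, large $N$ and $3\le B\le\mathrm{poly}(N)$.*

### 1.1 Contributions

- **Rigidity of minimax.** A perfect bounded search requires an evaluator that already identifies nim-sums (Theorem 5.1). No complexity assumption is made.
- **A barrier for arbitrary shallow heads.** The first two rows of Table 1 hold for every choice of circuits (Theorem 5.4). On positions with at most $L$ tokens, the required depth is $\Theta(L)$ when $6N\le L\le 2^B$ (Corollary 5.5).
- **A universal verifier.** Self-play under one two-frame policy returns the true outcome of every position (Theorem 5.6).
- **Two heads in place of $B$.** Two single-frame heads suffice for exact evaluation, and one does not (Theorem 5.7). Their rollouts have at most $NB+1$ moves, whereas the earlier structured rollouts can be exponentially long in $B$.
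- **A sharp history threshold.** The number of frames at which value networks escape the barrier is determined up to a factor $1+o(1)$ (Theorems 5.4 and 5.8).

### 1.2 Scope and limitations

- **Search model.** We study full-width minimax of fixed depth. Exact pruning such as alpha–beta preserves its values. Selective search, including general MCTS, is not covered.
- **Ties.** Perfect play means that every top-scoring move at a winning position wins. Equivalently, random tie-breaking never errs. We do not allow a separate network to resolve ties.
- **Representation.** The results concern worst-case play, nonuniform circuits and deterministic rollout heads. They make no claim about training.

### 1.3 Paper organisation

Section 2 defines the model, Section 3 discusses earlier work, and Section 4 recalls NIM. Section 5 proves rigidity and presents the barrier and bypasses. Section 6 discusses what remains open. The appendices contain the remaining proofs.

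## 2 Theoretical framework and search models

### 2.1 Evaluators and minimax

A board has $N$ heaps of $B$ bits, so its input length is $n=NB$. We assume $B\le N^c$ for a fixed integer $c\ge1$. Logarithms have base two. We write $P\to Q$ for a legal move.

**Definition 2.1 (Search and blunders).** A *single-frame evaluator* is a real-valued function $f$ on positions, with larger values favouring the player to move. Put $V_0=f$ and, for nonterminal $P$,

$$V_j(P)=\max_{P\to Q}\bigl(-V_{j-1}(Q)\bigr).$$

The terminal position always scores $-1$; the lower bounds hold for any other fixed score too. A move attaining the maximum is *$j$-best*. A *$j$-blunder* is a $j$-best move from a winning position to another winning position. Depth-$k$ search is *perfect* if there are no $k$-blunders.

An *$r$-frame evaluator* scores a search path $P_0,\ldots,P_k$ from its last $r$ positions. Any position may start a game, and frames preceding the root are copies of the root. Scores are backed up in the same way. An *$\mathrm{AC}^0$ value network* is an evaluator whose scores are binary integers computed by polynomial-size, constant-depth AND/OR/NOT circuits.

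**Definition 2.2 (Rollout evaluation).** A *head* $\pi$ is an $\mathrm{AC}^0$ map selecting a legal move at each nonterminal position. A single-frame head sees the current position. A two-frame head also sees the preceding position, which at the start of a rollout is a copy of the current one. The bit $\mathrm{RO}_\pi(P)$ is $1$ when the first player wins from $P$ with both sides following $\pi$. A *readout* is an $\mathrm{AC}^0$ map from $P$ and its rollout bits to a score.

A readout can, for example, average a value estimate with a rollout outcome, as in AlphaGo (Silver et al., 2016). By the two simulations in Riis (2024), our circuit results also apply to his fixed-scale threshold networks.

### 2.2 Classical inputs

We use three facts about circuits.

- **(C1) Small counts.** Testing whether at least $t$ input bits are one is in $\mathrm{AC}^0$ for polylogarithmic $t$ (Fagin et al., 1985). Applying this to prefixes lists the first $t$ ones. The XOR of polylogarithmically many bits is also in $\mathrm{AC}^0$.
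- **(C2) Fourier tails.** A Boolean function $h$ with a circuit of fixed depth $d$ and size $S$ satisfies $\sum_{|T|\ge t}\hat h(T)^2\le 2\cdot2^{-\Omega(t/\log^{d-1}S)}$ (Tal, 2017).
- **(C3) Parity formulas.** An unbounded fan-in formula of depth $d+1$ for parity on $m$ bits has size $2^{\Omega(d(m^{1/d}-1))}$, with an absolute implied constant (Rossman, 2015).

## 3 Related Work

**Search and evaluation errors.** Berliner (1973) described the horizon effect, in which delaying moves push a difficulty beyond the search depth. Two large heaps play that role here. Work on lookahead pathology shows that deeper search can worsen decisions under particular game and error models (Nau, 1982; Nguyen and Ramanujan, 2022). Our theorem concerns a fixed game and quantifies over all evaluators, including those designed to exploit the search.

**Learning impartial games.** The closest work is Riis (2024), from which we take the circuit model, frames and rollout heads. Zhou and Riis (2026) and Kong et al. (2026) study experimentally the gap between strong and perfect play. Silver and Tesauro (2009) observed that a useful rollout policy need not be a strong one. Our heads are exact examples of this.

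**Debate and memory.** Our history construction implements the standard recursive parity formula as a debate, following Karchmer and Wigderson (1990); see also Irving et al. (2018) and Brown-Cohen et al. (2026). The additional step is to encode that debate in legal NIM moves on an arbitrary board. Our two-head construction stores changing data by irreversible bit changes, as in write-once memories (Rivest and Shamir, 1982). It compresses addresses by a differing-bit device familiar from Cole and Vishkin (1986).

## 4 NIM and the nim-sum

A move decreases one heap, and a player unable to move loses. Write $\sigma(P)$ for the bitwise XOR of the heaps. *Column $t$* consists of their bits of weight $2^t$.

**Theorem 4.1 (Bouton, 1901).** *A position $P$ is losing for the player to move exactly when $\sigma(P)=0$.*

Suppose $\sigma(P)\ne0$. XORing $\sigma(P)$ into any one heap gives a losing position. If that heap contains the leading bit of $\sigma(P)$, it decreases, and these are exactly the winning moves. Otherwise it increases, giving a losing position that has a move to $P$.

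## 5 Main results: rigidity and three bypasses

### 5.1 Perfect search requires an evaluator that identifies nim-sums

**Theorem 5.1 (Rigidity).** *Let $N$ be even, let $q\ge2$ and $W<2^B$ be powers of two, and let $1\le k\le W/q$. Let $f$ be any single-frame evaluator. Suppose there is no $k$-blunder at any position whose heaps are all at most $W$ and which has at most three heaps of size $q$ or more. Then, for every $g\in\{0,\ldots,q-1\}^{N-2}$, the function*

$$x\longmapsto f(x,0,g),\qquad 0\le x<q,$$

*has its unique minimum at $x=\sigma(g)$. The same holds with any two heaps in place of the first two.*

For odd $N$, the theorem applies after leaving one heap empty. The proof starts from a local observation.

**Lemma 5.2 (Exchange).** *Let $R\to Z$ be a $j$-blunder. Suppose that $U\to Q$ is the only winning move at $U$, and that $U\to R$ and $Q\to Z$ are legal. Then $U$ has a $(j+1)$-blunder.*

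*Proof.* We have $V_j(Q)\ge -V_{j-1}(Z)=V_j(R)$. Since $R\ne Q$, some successor of $U$ other than $Q$ minimises $V_j$. Moving there is a blunder. ∎

For example, suppose one-ply search favours $(2,0)\to(1,0)$. The position $(1,1)$ also has a move to $(1,0)$. Two-ply search at $(2,1)$ therefore rates the mistake $(2,0)$ at least as highly as the correct choice $(1,1)$.

To repeat this argument, consider positions $(x,y,g)$ in which every heap of $g$ is smaller than $q$. The *level* of a heap is $\ell(x)=\lfloor x/q\rfloor$. Call such a position *unbalanced* if $\ell(x)\ne\ell(y)$, and call the larger level its *height*. If $\ell(x)>\ell(y)$, only $x$ contains the leading bit of the nim-sum. The unique winning move then replaces $x$ by $y\oplus\sigma(g)$, which has the same level as $y$.

**Lemma 5.3 (Lifting a blunder).** *Let $N$ be even and $(h+1)q\le W$. Suppose an unbalanced position of height at most $h$ has a $j$-blunder. Then:*

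*(a) some unbalanced position of height at most $h+1$ has a $(j+1)$-blunder or a $(j+2)$-blunder;*

*(b) some position with all heaps at most $W$, and at most three heaps of size $q$ or more, has a $(j+1)$-blunder.*

*Proof.* Among unbalanced positions of height at most $h$ with a $j$-blunder, choose $R=(x,y,g)$ with the fewest tokens. Let $R\to Z$ be the blunder. By symmetry assume $\ell(x)>\ell(y)$. Put

$$s=y\oplus\sigma(g),\qquad t=(h+1)q.$$

For any $X=(a,b,e)$ with $\ell(b)<\ell(a)\le h$, define

$$Q_X=(a,\,a\oplus\sigma(e),\,e),\qquad U_X=(a,t,e).$$

Then $U_X$ is unbalanced of height $h+1$, and its only winning move leads to $Q_X$. Both $U_X\to X$ and $Q_X\to X$ are legal. There are five cases.

*Case 1: the blunder decreases $y$.* Then $Q_R\to Z$ is legal. Apply Lemma 5.2 to $U_R$ and $Q_R$.

*Case 2: it replaces $x$ by $x'<s$.* Apply Lemma 5.2 to $U=(t,y,g)$ and $Q=(s,y,g)$.

*Case 3: it replaces $x$ by $x'>s$ with $\ell(x')=\ell(y)$.* Here $0<\sigma(Z)=x'\oplus s<q$, and $x'$ contains the leading bit of $\sigma(Z)$. An odd number of heaps of $Z$ contain this bit. Since $N$ is even, some heap lacks it, and this is not the first heap. XORing $\sigma(Z)$ into that heap increases it without changing its level.

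Make this increase in $Z$ to obtain $Q$, and in $R$ to obtain $U$. Then $Q$ is losing, $U$ is unbalanced of height at most $h$, and $U\to Q$, $U\to R$ and $Q\to Z$ are legal. Lemma 5.2 applies.

*Case 4: it replaces $x$ by $x'$ with $\ell(x')>\ell(y)$.* Now $Z$ is unbalanced and has fewer tokens than $R$, so it has no $j$-blunder. Its winning move leads to $(s,y,g)$, which is also a successor of $R$. Hence

$$V_j(Z)=-V_{j-1}(s,y,g)\le V_j(R)=-V_{j-1}(Z)\le V_j(Q_Z).$$

Both $Z$ and $Q_Z$ are successors of $U_Z$, so $U_Z$ has a $(j+1)$-blunder.

Each of Cases 1–4 establishes both (a) and (b).

*Case 5: the blunder decreases a heap of $g$.* Then $Z$ is unbalanced, and the same decrease is a move $U_R\to U_Z$. If $U_Z$ has a $(j+1)$-blunder, (a) holds. Otherwise

$$V_{j+1}(U_Z)=-V_j(Q_Z)\le V_{j-1}(Z)=-V_j(R)\le V_{j+1}(Q_R).$$

The two inequalities use the moves $Q_Z\to Z$ and $Q_R\to R$. Thus $U_R$ has a $(j+2)$-blunder, and again (a) holds.

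For (b), let $i$ be the decreased heap. It lacks the leading bit of $\sigma(R)$. XORing $\sigma(R)$ into heap $i$ of $R$ therefore increases it and gives a losing position $Q$ with $Q\to Z$. All heaps of $R$ and $Q$ are below $W$. Let $U$ be $R$ with heap $i$ set to $W$. Only that heap contains the bit of weight $W$, so $U\to Q$ is the unique winning move. Lemma 5.2 gives (b). ∎

*Proof of Theorem 5.1.* The successors of $(q,0,g)$ include all $(x,0,g)$ with $x<q$, and only $x=\sigma(g)$ wins. If the conclusion fails, this unbalanced position of height $1$ has a $1$-blunder. That is already a contradiction if $k=1$.

Otherwise apply Lemma 5.3(a) as long as the current depth $j$ is at most $k-2$. The height remains at most $j$, and the process stops with $j=k-1$ or $j=k$. In either case the height is at most $k-1$, so all heaps are below $kq\le W$. If $j=k$, we have a forbidden blunder. If $j=k-1$, Lemma 5.3(b) supplies one. ∎

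### 5.2 The search barrier for shallow evaluators

**Theorem 5.4 (Search barrier).** *Fix $\varepsilon>0$. Let the evaluator be either*

*(i) an $\mathrm{AC}^0$ value network with at most $(1-\varepsilon)\Lambda$ frames, or*

*(ii) a readout $F(P,\mathrm{RO}_\pi(P))$ of any one single-frame head $\pi$.*

*For all sufficiently large $N$, every power of two $W<2^B$ and every $1\le k\le W/4$, depth-$k$ search blunders at a position with at most $3W+3N$ tokens. In particular, perfect search requires $k>2^{B-3}$.*

*Moreover, if $B\ge2$ and $N$ is sufficiently large, an $\mathrm{AC}^0$ value network with any number of frames requires $k>(1-\varepsilon)\Lambda$.*

*Proof outline.* For (i), absorb the last $r-1$ plies into a single-frame evaluator. Rigidity makes it compute parity, contradicting (C3). For (ii), rigidity forces the rollout bit to reveal the true outcome almost everywhere. That bit changes after every move of $\pi$, which yields a shallow circuit correlated with parity. Appendices A and B give the full proofs. ∎

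**Corollary 5.5 (A constant fraction of the game).** *For these evaluators, large $N$ and $6N\le L\le2^B$, perfect play on positions with at most $L$ tokens requires depth greater than $L/48$. Depth $L$ suffices with any evaluator.*

*Proof.* Take a power of two with $L/12<W\le L/6$ in Theorem 5.4. For the upper bound, every play ends within $L$ moves. ∎

### 5.3 First bypass: a two-frame universal verifier

The first construction uses the previous frame to tell the two simulated players apart. One works from the left of the board and the other from the right.

**Theorem 5.6 (Universal verifier).** *There is a two-frame head $\pi$ such that $\mathrm{RO}_\pi(P)=1$ exactly when $\sigma(P)\ne0$. Every rollout has at most $n+3$ moves. Hence one-ply search with score $2\,\mathrm{RO}_\pi-1$ is perfect.*

*Proof.* For nonterminal $P$, let $T(P)$ be the set of heaps with a one in its highest nonempty column. To *clear* such a heap is to remove that one bit. For positions with at least three nonempty heaps, define a successor $A(P)$:

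- If $|T(P)|\ge2$, clear the leftmost member of $T(P)$.
- Otherwise empty the leftmost nonempty heap outside $T(P)$.

Call a pair of frames $(P^-,P)$ a *reply* if $A(P^-)$ is defined and equals $P$. The head has three rules.

1. *At least three nonempty heaps.* If the pair is not a reply, move to $A(P)$. In a reply with $|T(P^-)|\ge2$, clear the rightmost member of $T(P)$. In any other reply, empty the rightmost nonempty heap outside $T(P)$.
2. *Exactly two nonempty heaps, of unequal sizes.* In a reply with $\sigma(P^-)\ne0$, empty the smaller heap. Otherwise equalise the heaps.
3. *One nonempty heap, or exactly two of equal size.* Empty the leftmost one.

These rules are in $\mathrm{AC}^0$. In particular, the nim-sum in Rule 2 involves only three nonempty heaps.

Let $P^*$ be the first position of the rollout with at most two nonempty heaps. Up to and including $P^*$, the replies are exactly the second player's turns. Indeed, the initial pair is not a reply, and each first-player move creates one. A second-player move from $P$ under Rule 1 never leads to $A(P)$. Either it takes the rightmost of at least two candidates where $A$ takes the leftmost, or it clears the sole member of $T(P)$, which $A$ leaves alone.

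Consider a complete round under Rule 1. If it starts with $|T|\ge2$, both players clear a bit in the same column, so the nim-sum is preserved. If it starts with $|T|=1$, it also ends with $|T|=1$, and both nim-sums are nonzero. Up to $P^*$, the first player therefore always faces a position with the same winning status as the start.

If the first player moves at $P^*$, Rules 2 and 3 give the correct outcome from there. Otherwise $P^*=A(P^-)$ has exactly two nonempty heaps, and $P^-$ has the status of the start. If $\sigma(P^-)=0$, those heaps are unequal, and the second player equalises them and wins. If $\sigma(P^-)\ne0$, the second player empties one and loses.

Each move under Rule 1 decreases the number of ones on the board, and at most three other moves occur. ∎

### 5.4 Second bypass: two single-frame heads

**Theorem 5.7 (Two heads suffice).** *There are single-frame heads $\pi_0,\pi_1$ and an $\mathrm{AC}^0$ readout that decides whether $\sigma(P)=0$ from $P$, $\mathrm{RO}_{\pi_0}(P)$ and $\mathrm{RO}_{\pi_1}(P)$. Every rollout has at most $n+1$ moves. Hence one-ply search is perfect. For $B\ge3$ and large $N$, one single-frame head does not suffice.*

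*Proof outline.* A head can store a few bits on the board through its choice of which one-bit to remove. The difficulty is that an arbitrary starting position may appear to contain stored data. Each head therefore marks its data with its own tag and starts afresh on seeing the other tag. At least one head starts correctly, and the readout can tell which. Appendix C gives the construction. The last assertion is Theorem 5.4(ii) with $k=1$. ∎

### 5.5 Third bypass: a value network with a longer history

**Theorem 5.8 (History threshold).** *Fix $\varepsilon>0$ and put $k=\lceil(1+\varepsilon)\Lambda\rceil$. For all sufficiently large $N$, there is a $k$-frame $\mathrm{AC}^0$ value network with scores $\pm1$ for which depth-$k$ search is perfect.*

*Proof outline.* Positions with few nonempty heaps can be evaluated directly. Otherwise there are enough moves to encode messages. The evaluator reads the search path as a debate about the nim-sum after the root move, and rewards the winner of that debate. Minimax then returns the truth of the debated statement. Appendix D gives the details. ∎

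## 6 Discussion and broader implications

### 6.1 What the rigidity theorem establishes

Theorem 5.1 recovers $\sigma(g)$ from $q$ evaluations of $f$. With $q=2$, a single comparison computes parity. A parity lower bound for any class of single-frame evaluators, if it covers such comparisons, thus becomes a search-depth lower bound.

The heaps need not be enormous. Consider the boards $(1,3,\ldots,2N-1)$ of Zhou and Riis (2026). Apply Theorem 5.4 to the larger half of the heaps, with $N/2<W\le N$. For large $N$, a single-frame $\mathrm{AC}^0$ value network needs more than $N/8$ plies to play every reachable position correctly.

### 6.2 Open questions

For constant $B\ge2$ and single-frame value networks, the required depth lies between $(1-o(1))\Lambda$ and $O(N)$. We do not know its order. We also do not know whether one randomised single-frame head can support perfect search with polynomially many samples. Rigidity applies to its expected outcomes, but Appendix B uses determinism.

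## 7 Conclusion

In NIM, bounded minimax search is perfect only if its single-frame evaluator already identifies nim-sums on smaller boards. A shallow value network with a short history, or one shallow single-frame rollout head, therefore needs a search through a constant fraction of the game. A second rollout frame or a second head reduces the depth to one. Without rollouts, the corresponding change occurs at $(1+o(1))\log N/\log\log N$ frames.

## Appendix A. Proof of Theorem 5.4 for value networks

Let the network have $r$ frames, and put $s=\min(r,k)-1$. Suppose $s\le(1-\varepsilon)\Lambda$ and the search has no blunder of the stated kind. We may assume that $N$ is even. Let $g\in\{0,1\}^{N-2}$.

**Reduction to two short searches.** Suppose first that $r\le k\le W/4$. The backed-up value of the last $r-1$ plies depends only on the position where they begin. Call it $\tilde f$. The original search is a depth-$(k-r+1)$ search with the single-frame evaluator $\tilde f$. Theorem 5.1 with $q=2$ gives

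$$\sigma(g)=0\iff \tilde f(0,0,g)<\tilde f(1,0,g).$$

If $k<r$, use the root $(2,0,g)$, as in Riis's parity reduction. Its unique winning move gives the same equivalence for the backed-up values of its successors $(0,0,g)$ and $(1,0,g)$. This case needs no relation between $k$ and $W$. It also covers the last assertion of the theorem, since unused frames may be added.

In both cases, parity is decided by comparing two minimax trees of depth $s$ on heaps of size at most one. Fix $s+1$ entries of $g$ to one, so that neither tree reaches the terminal position. There remain $m=N-O(\Lambda)$ free bits.

**Conversion to a formula.** Measure scores from the viewpoint of the player at the top of each tree. Give every internal node $N$ branches, one for emptying each heap. A path containing an illegal move receives an infinite score against the first offender. A legal move always exists, so the values are unchanged. For a fixed path, its legality, first offender and score are $\mathrm{AC}^0$ functions of $g$.

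Expand the comparison using

$$\max_a u_a<\max_b v_b\iff\exists b\,\forall a\;(u_a<v_b),$$

$$\min_a u_a<\min_b v_b\iff\forall b\,\exists a\;(u_a<v_b).$$

Maxima and minima alternate, so the quantifiers merge into at most $s+1$ blocks. Beneath them are $N^{2s}$ comparisons, each a constant-depth formula of polynomial size. Parity on $m$ bits therefore has a formula of depth $d+1=s+O(1)$ and size $N^{O(d)}$.

By (C3), $m^{1/d}=O(\log N)$. Hence $d\ge(1-o(1))\Lambda$, a contradiction. ∎

## Appendix B. Proof of Theorem 5.4 for one rollout head

A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

**Lemma B.1.** *An $\mathrm{AC}^0$ subset of $\{0,1\}^m$ containing no two adjacent points has negligible density.*

*Proof.* Let $h$ be its indicator. Its density is $\mu=\sum_T\hat h(T)^2$. Put $\tau=\sum_{|T|>m/4}\hat h(T)^2$. Then

$$0=\sum_i\mathbb E[h(z)h(z\oplus e_i)]=\sum_T(m-2|T|)\hat h(T)^2\ge\frac m2(\mu-\tau)-m\tau.$$

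Thus $\mu\le3\tau$, which is negligible by (C2). ∎

Suppose $f(P)=F(P,\mathrm{RO}_\pi(P))$ has no blunder of the stated kind. Assume $N$ is even and put $m=N-1$. Let $\Omega$ consist of the positions whose first $m$ heaps are below $4$ and whose last heap is empty, with the uniform distribution. For $\delta\in\{1,2,3\}$, let $P^{i,\delta}$ be obtained by XORing $\delta$ into heap $i\le m$. Theorem 5.1 with $q=4$, applied to heap $i$ and the last heap, gives

$$f(Q)<f(Q^{i,\delta})\quad\text{for every losing }Q\in\Omega\text{ and all }i,\delta.\tag{B.1}$$

**Step 1: the rollout reveals the true outcome almost everywhere.** Let $f^-(P)$ and $f^+(P)$ be the smaller and larger of $F(P,0)$ and $F(P,1)$. Let $b(P)$ be the least bit with $F(P,b(P))=f^-(P)$. All three functions are in $\mathrm{AC}^0$. Call $P$ *low* if $\mathrm{RO}_\pi(P)=b(P)$, and *high* otherwise. Then $f=f^-$ on low positions and $f=f^+$ on high positions.

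By (B.1), a low position with nim-sum $\delta\ne0$ belongs to

$$E_\delta=\{P: f^-(P)>f^-(P^{i,\delta})\text{ for all }i\},$$

and a high position with nim-sum zero belongs to

$$E_0=\{P:f^+(P)<f^+(P^{i,1})\text{ for all }i\}.$$

For each $\delta\ne0$, the operations $P\mapsto P^{i,\delta}$ partition $\Omega$ into $m$-dimensional cubes. On each cube, $E_\delta$ is an $\mathrm{AC}^0$ set with no adjacent points, with the same size and depth bounds. This also holds for $E_0$ on the cubes for $\delta=1$. By Lemma B.1, the union $E$ of these four sets is negligible. Outside $E$, a position is low exactly when it is losing.

**Step 2: compare consecutive positions.** The head maps nonterminal positions of $\Omega$ into $\Omega$, and each position has at most $3m$ preimages. Except with negligible probability, $P$ is therefore nonterminal and neither $P$ nor $\pi(P)$ lies in $E$.

Since $\mathrm{RO}_\pi(\pi(P))=1-\mathrm{RO}_\pi(P)$, exactly one of these two positions is low if and only if $b(P)=b(\pi(P))$. Let $\delta(P)\ne0$ be the XOR change made by the head, which is an $\mathrm{AC}^0$ function of $P$. Exactly one of the two positions is losing if and only if $\sigma(P)\in\{0,\delta(P)\}$.

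Let $u_\delta$ be the linear functional on $\mathbb F_2^2$ with kernel $\{0,\delta\}$. Except with negligible probability, we have shown that

$$b(P)\oplus b(\pi(P))=u_{\delta(P)}(\sigma(P)).$$

Choose $\delta$ with $\Pr[\delta(P)=\delta]\ge1/4$. The function

$$\mathbf 1[\delta(P)=\delta]\,(-1)^{b(P)\oplus b(\pi(P))}$$

is a difference of two $\mathrm{AC}^0$ indicators. It has correlation at least $1/4-o(1)$ with $(-1)^{u_\delta(\sigma(P))}$, a character of degree at least $m$. This contradicts (C2). ∎

## Appendix C. The construction for Theorem 5.7

### C.1 Storing five bits on the board

**Lemma C.1.** *There are an integer $m=O(\log\log n)$ and an $\mathrm{AC}^0$ colouring $\kappa$, with values in $\mathbb Z_{32}$, of the subsets of $\{0,\ldots,n-1\}$ of size at least $m$, with the following property. If $|X|>m$, every colour equals $\kappa(X\setminus\{x\})$ for some $x$ among the first $m+1$ elements of $X$.*

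*Proof.* Put $a=\lceil\log n\rceil$. For $X=\{x_1<x_2<\cdots\}$, let $d_i$ be the highest bit position at which $x_i$ and $x_{i+1}$ differ. Consecutive letters are distinct, because $x_{i+1}$ has a one at $d_i$ and a zero at $d_{i+1}$. The colour of $X$ will depend only on the word $d_1\cdots d_{m-1}$.

Suppose $|X|>m$. Removing $x_i$, for $2\le i\le m$, deletes the smaller of $d_{i-1},d_i$ from $d_1\cdots d_m$. Each position of the word is deleted by at most two choices of $i$. Deleting different positions gives different words, since consecutive letters differ. We therefore obtain at least $(m-1)/2$ distinct words of length $m-1$.

Colour all words of length $m-1$ independently and uniformly. For each word of length $m$ with consecutive letters distinct, consider the event that its permitted deletions miss some colour. It has probability at most $p=32(31/32)^{(m-1)/2}$ and shares variables with at most $m^2a$ other events.

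The Lovász local lemma (Erdős and Lovász, 1975) says that all such events can be avoided if $4p\,m^2a\le1$. This holds for a suitable $m=O(\log a)$. The colour table has $a^{m-1}=2^{O((\log\log n)^2)}$ entries and can be hardwired. By (C1), the colouring and a choice of deletion are in $\mathrm{AC}^0$. ∎

### C.2 The two heads

Order the $n$ bit positions by increasing column, and then by heap. Let $Y$ be the set of ones in column $0$, and $X$ the set of all other ones. Removing any one-bit is a legal move.

**Small positions.** Call a position *small* if $|X|<m$. At a nonterminal small position, both heads remove the first one-bit. The position stays small, so the rollout has exactly $|X|+|Y|$ moves. The readout computes $|X|$ and the higher bits of the nim-sum by (C1). The rollout outcome then supplies the lowest bit.

**Writing moves.** Give every other position the colour $\kappa(X)+\kappa(Y)\in\mathbb Z_{32}$, taking $\kappa(Y)=0$ if $|Y|<m$. Interpret it as one tag bit and four state bits.

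Call a one *unread* if it comes after the first $m$ elements of $Y$ or of $X$, respectively. A *writing move* removes one of the first $m+1$ elements of $Y$ if $|Y|>m$. Otherwise it does so in $X$, provided $|X|>m$. By Lemma C.1, it can give the successor any desired colour. Whichever element is removed, the unread set loses exactly its first member, and the successor is not small.

**The state.** For a rollout from a non-small position $P_0$, let $\rho$ be the XOR of $\sigma(P_0)$ with the nim-sum of the currently unread ones. Let $j$ be the column of the first unread member of $X$, if there is one. The state records:

1. the parity of the number of moves made;
2. the bit $\rho_0$;
3. the bit $\rho_j$, or zero if $j$ is undefined;
4. whether any other bit of $\rho$ is one.

Initially $\rho$ is the nim-sum of at most $2m$ ones, so the state is computable in $\mathrm{AC}^0$.

Every writing move toggles item 1. A move in $Y$ toggles item 2, and a move in $X$ toggles item 3. If $j$ then changes or becomes undefined, item 3 is ORed into item 4 and reset to zero. This is correct because all original ones above column $j$ were still unread, so $\rho$ had no ones there. The update is in $\mathrm{AC}^0$.

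**The policy.** At a non-small position with tag $h$, head $\pi_h$ reads the state from the colour. If the tag is $1-h$, it instead computes the initial state for a rollout starting there. While unread ones remain, it makes a writing move that records tag $h$ and the updated state.

When none remain, $|X|=m$ and $|Y|\le m$. In a correctly initialised rollout, $\rho=\sigma(P_0)$, so the state says whether $P_0$ is winning. The head now removes the first one of $X$ and optionally flips the lowest bit of the same heap. Both options decrease the heap and give a small position.

The two options leave numbers of ones that differ by one and are at most $2m$. The head can count them, and it knows the parity of the moves already made. It chooses the option that makes the total rollout length odd exactly when the state indicates $\rho\ne0$.

**Correctness.** If a non-small $P_0$ has tag $h$, head $\pi_{1-h}$ initialises correctly and thereafter reads only states that it wrote. Its outcome is the true value of $P_0$, and the readout selects it. In every rollout, each move except possibly one decreases the number of ones, and no move increases it. There are thus at most $n+1$ moves. ∎

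## Appendix D. Proof of Theorem 5.8

Put $\lambda=\log N$ and $C=2c+2$, where $B\le N^c$. The evaluator sees $P_1,\ldots,P_k$. It suffices to make the backed-up value of $P_1$ equal to $+1$ when $\sigma(P_1)\ne0$ and to $-1$ otherwise.

If $P_1$ has at most $\lambda^C$ nonempty heaps, so does every leaf below it. The evaluator returns the true value of the leaf by (C1), and minimax is exact. Assume from now on that $P_1$ has $M>\lambda^C$ nonempty heaps.

**Step 1: turn moves into symbols.** For a power of two $w\le N$, a map $\alpha:[N]\to[w]$ divides the heaps into cells. Call it *good* for $P_1$ if every cell contains between $\lambda$ and $1000\lambda$ nonempty heaps.

Choose $w$ with $100\lambda\le M/w<200\lambda$. By the Chernoff bound, a random map fails to be good with probability at most $2we^{-12\lambda}\le1/2$. Draw $N+1$ maps for each power of two $w\le N$. A union bound over the at most $2^N$ sets of nonempty heaps shows that some fixed list contains a good map for every $P_1$ under consideration.

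Hardwire this list. By (C1), the evaluator can select the first good map and compute the nim-sum of each cell of $P_1$. For that map, $w\ge M/(1000\lambda)\ge\lambda^{C-2}$ when $N$ is large.

A move in heap $i$ denotes the symbol $\alpha(i)$. Since $k<\lambda$, every cell retains a nonempty heap throughout the search. Hence all $w$ symbols are available at every ply, and no terminal position occurs.

**Step 2: debate the parity of a column.** The player to move at $P_1$ first names a column using $\lceil\log B/\log w\rceil$ symbols, read as an integer modulo $B$. The opponent's symbol after each of these is ignored. The first player then claims that this column of $P_1$ has odd parity.

Put $s=\lfloor(\log w)/2\rfloor$ and $D=\lceil\log w/\log s\rceil$. Place the $w$ cell parities for this column at the leaves of an $s$-ary tree of depth $D$, padding with zeros. The parity of a node is the XOR of the leaves below it. Since $s2^s\le w$, a fixed surjection lets a symbol denote any pair in $[s]\times\{0,1\}^s$.

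The debate lasts $D$ plies:

- The first speaker announces parities for the children of the root. Their XOR must be one.
- Each later speaker selects one of the nodes just described and announces parities for its children. Their XOR must contradict the preceding announcement for that node.
- The first speaker to violate an XOR requirement loses. If nobody does, the last speaker wins exactly when all $s$ announced leaf values are correct.

A speaker whose claim is true can announce the true parities, making the next claim false. A speaker whose claim is false must violate the requirement or announce a false entry, which the opponent can select. By backward induction, the first player wins exactly when the named column has odd parity. Such a column exists exactly when $\sigma(P_1)\ne0$.

The evaluator returns $+1$ if the player to move at the leaf won the debate, and $-1$ otherwise. Later plies are ignored. It checks all XOR requirements in parallel, each on $O(\log N)$ bits. The column and the last selected node are described by $O(\log N)$ bits and can be decoded by tables. The evaluator is therefore in $\mathrm{AC}^0$.

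**Step 3: count the plies.** Including the root move, the construction uses

$$1+2\left\lceil\frac{\log B}{\log w}\right\rceil+D$$

plies. If $\log w\ge(\log\lambda)^2$, the middle term is $o(\Lambda)$, and $D\le(1+o(1))\Lambda$ because $w\le N$. Otherwise $D=o(\Lambda)$, and $\log w\ge2c\log\lambda$ bounds the middle term by $\Lambda+2$. In both cases the total is at most $k$ for large $N$. ∎
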